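# Preserving Adversarial Robustness at Every Budget with Few Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of a feature extractor can be summarized by a curve: the least adversarial loss of any classifier built on it, as a function of the perturbation budget. For two classes, one continuous feature suffices to match the input space curve at one budget. We ask how closely $m$ features can match it at all budgets together, and we determine the worst case over data distributions. The gap between the curves is $\Theta(1/m)$. If the extractor's loss at budget $\varepsilon$ is instead compared with the input space loss at budget $\rho\varepsilon$, the gap is $e^{-\Theta(m^2)}$ for $1<\rho\le 3/2$ and $e^{-\Theta(m^3)}$ for $\rho>3/2$. For $\rho$ close to one we also find the leading constant: the gap is $\rho^{-(1/4+o(1))m^2}$. The upper bounds hold in every norm and every input dimension, and they are attained by random projections of a wide layer.

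## 1 Introduction

For a given data distribution and perturbation budget, the best achievable adversarial loss can be computed from a conflict graph on the examples (Bhagoji et al., 2019; 2021; Pydi & Jog, 2020). The same computation applies to classifiers that must use a given feature extractor. Two examples then conflict when they can be perturbed to have equal features (Bhagoji et al., 2023).

Wang & Cullina use this to study convolutional networks. They project each layer to $m$ dimensions, usually $m=10$, and plot its optimal loss against the budget. Every such curve lies on or above the curve of the input space. To interpret the gap, one would like to know how much of it is forced by the number $m$ alone.

At a single budget none of it is forced, because the output of an optimal classifier is itself a one-dimensional feature. A curve asks for more. The optimal classifier changes with the budget, and one extractor must support all of these classifiers. *How many features does it take to preserve the whole curve?*

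**Contributions.** We answer this question for two classes. Matching the curve to within $\eta$ takes $\Theta(1/\eta)$ features in the worst case. Allowing a factor $\rho\in(1,3/2]$ of slack in the budget lowers this to $\Theta(\log^{1/2}(1/\eta))$, and for small slack the number is $(2+o(1))\sqrt{\log_\rho(1/\eta)}$. There is a second transition at $\rho=3/2$, above which the number is $\Theta(\log^{1/3}(1/\eta))$.

## 2 Related Work

**Robustness of Feature Extractors.** We use the measure introduced by Bhagoji et al. (2023) and extended by Wang & Cullina. Those papers evaluate given extractors, whereas we optimize over extractors. Egosi et al. (2025) bound the width needed for robust memorization at one radius. Their width constraint includes the first linear layer, while ours applies only to the output of a nonlinear map.

**Varying the Budget.** The existence of a one-dimensional statistic for robust testing with fixed neighborhoods goes back to Huber & Strassen (1973). García Trillos & Murray (2022) study how optimal decision boundaries move with the budget, and Hou & Liu (2026) train one model for a range of budgets. Comparison with the optimum at a larger radius is the tolerance model of Ashtiani et al. (2023). The single-budget theory readily gives our $O(1/m)$ upper bound. We know of no earlier lower bound for our question, and of no better upper bound with slack.

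**Random Partitions and Topology.** Our upper bounds use the random partition of Calinescu et al. (2005) and the classical general position argument for linear projections. Our lower bounds use the Borsuk–Ulam theorem (see Matoušek, 2003). With slack they use a weighted van Kampen–Flores theorem, which we derive by the constraint method of Gromov (2010) and Blagojević et al. (2014).

## 3 Framework

Let $P$ be a finitely supported distribution on $\mathbb R^n\times\{0,1\}$. An example $v$ has mass $p_v$ and is identified with its location when we measure distances. The letter $a$ always denotes an example of class 0, and $b$ one of class 1. We write $B(x,r)$ for a closed ball, in the $\ell_2$ norm unless stated otherwise. Appendix A collects the notation.

### 3.1 Optimal Adversarial Loss

A feature extractor is a continuous map $f:\mathbb R^n\to\mathbb R^m$. Examples $a$ and $b$ *collide* at budget $\varepsilon$ if $f(B(a,\varepsilon))$ meets $f(B(b,\varepsilon))$. The optimal cross-entropy loss of a classifier using $f$ is (Bhagoji et al., 2021; 2023)

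$$L(\varepsilon,f)=\min\Big\{\sum_v p_v\log\tfrac1{q_v}\ :\ 0\le q_v\le1,\quad q_a+q_b\le1\text{ whenever }a,b\text{ collide}\Big\}.$$

The input space loss is $L(\varepsilon)=L(\varepsilon,\mathrm{id})$. Both losses are nondecreasing in $\varepsilon$, and $L(\varepsilon)\le L(\varepsilon,f)\le\log2$.

### 3.2 One Extractor for Many Budgets

For a slack factor $\rho\ge1$, define

$$\eta_m(\rho)=\sup_{n,P,E}\ \inf_{f:\mathbb R^n\to\mathbb R^m}\ \max_{\varepsilon\in E}\ \big[L(\varepsilon,f)-L(\rho\varepsilon)\big],$$

where $E$ ranges over nonempty finite sets of positive budgets. The size and range of $E$ are unrestricted.

Restricting $f$ to ReLU networks with $m$ outputs gives the same value. Indeed, the absence of a collision says that two compact sets are disjoint, and finitely many such conditions survive a sufficiently close uniform approximation.

## 4 The Cost of a Low-dimensional Feature Space

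Asymptotic notation refers to $m\to\infty$, with constants that may depend on $\rho$.

**Proposition 1.** *For every $m\ge1$,*

$$\frac1{70(m+1)}\le\eta_m(1)\le\frac{\log2}{m+1}.$$

*For fixed $\rho>1$,*

$$\log\frac1{\eta_m(\rho)}=\begin{cases}\Theta(m^2)&\text{if }\rho\le3/2,\\ \Theta(m^3)&\text{if }\rho>3/2.\end{cases}$$

*The upper bounds on $\eta_m$ hold in every norm.*

**Proposition 2.** *For $1<\rho<\sqrt5/2$,*

$$\log\frac1{\eta_m(\rho)}=\frac{m^2}{4}\log\rho+O(m\log m).$$

*In the $\ell_1$ norm, the same formula holds for $1<\rho<3/2$.*

The case $\rho=1$ is proved in Appendix B. The remaining claims follow from Propositions 3 and 4 in Appendix C and Proposition 7 in Appendix D.

## 5 Constructing the Feature Extractors

Both upper bounds with slack follow the outline below. This section explains informally where the rates come from.

**Algorithm 1** Feature Extractor for All Budgets

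```
1: Cover the range of budgets by a geometric sequence of levels.
2: for each level, from the largest budget to the smallest do
3:     Solve the conflict graph problem at an enlarged budget.
4:     Realize the solution by a step function, using the slack
       to move its jumps away from most examples.
5: end for
6: Smooth the jumps and stack the functions into a wide layer.
7: Return a random projection of this layer to m dimensions.
```

### 5.1 The Quadratic Exponent

A feature that is constant on a ball contributes no dimension to the image of that ball. For a level lying $d$ steps above the current budget, a randomly placed jump crosses a given perturbation ball with probability about $\rho^{-d}$.

A projection to $\mathbb R^m$ confuses two balls only if about $m$ different levels cross one or the other. Their values of $d$ add up to at least about $m^2/2$, so one ball accounts for $m^2/4$. Such balls have total mass about $\rho^{-m^2/4}$, and we give up on them.

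### 5.2 The Transition at 3/2

At budget $\varepsilon$, a class 0 example conflicts with class 1 examples up to distance $2\varepsilon$. Suppose a jump is placed just beyond that distance. The class 1 examples close to it are then ones on which the slack saves loss, and this saving can pay for removing jumps from crowded regions. Repeating the trade multiplies the factors $e^{-\Theta(\beta^2)}$ over all crossing numbers $\beta$ up to order $m$, which gives a cubic exponent.

Such a jump affects class 1 examples up to distance $3\varepsilon$. The benchmark $L(\rho\varepsilon)$ already pays for these when $2\rho\varepsilon>3\varepsilon$.

## 6 Conclusion

A low-dimensional feature space can force a gap in the robustness curve even though it forces none at any single budget. The worst-case gap decays slowly with the dimension if curves are compared only vertically. It decays faster than exponentially once a small horizontal shift is allowed.

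### 6.1 Limitations and Future Work

Our bounds concern the worst case over finitely supported two-class distributions. The extractors depend on the data, and we do not address their size, training or generalization. We have not determined the leading constant in the cubic regime, or in the $\ell_2$ norm for $\sqrt5/2\le\rho\le3/2$.

## References

H. Ashtiani, V. Pathak, and R. Urner. Adversarially robust learning with tolerance. In *ALT*, 2023.

A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. In *NeurIPS*, 2019.

A. N. Bhagoji, D. Cullina, V. Sehwag, and P. Mittal. Lower bounds on cross-entropy loss in the presence of test-time adversaries. In *ICML*, 2021.

A. N. Bhagoji, D. Cullina, and B. Y. Zhao. A theoretical perspective on the robustness of feature extractors. In *Second Workshop on New Frontiers in Adversarial Machine Learning*, 2023.

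P. V. M. Blagojević, F. Frick, and G. M. Ziegler. Tverberg plus constraints. *Bulletin of the London Mathematical Society*, 46, 2014.

G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34, 2005.

A. Egosi, G. Yehudai, and O. Shamir. Logarithmic width suffices for robust memorization. arXiv:2502.11162, 2025.

N. García Trillos and R. Murray. Adversarial classification: Necessary conditions and geometric flows. *JMLR*, 23, 2022.

M. Gromov. Singularities, expanders and topology of maps. Part 2. *Geometric and Functional Analysis*, 20, 2010.

Z. Hou and X. Liu. Towards one-for-all robustness across a continuum of threat levels. arXiv:2609.02440, 2026.

P. J. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1, 1973.

J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

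M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. In *ICML*, 2020.

Y. Wang and D. Cullina. Evaluating the adversarial robustness of CNNs layer by layer. https://openreview.net/forum?id=2Gx9KzsaYB.

## A Symbol Description

| Symbol | Description |
|---|---|
| $a,\ b,\ v$ | Examples of class 0, class 1, and either class |
| $p_v,\ q_v$ | Mass of $v$, and probability assigned to its correct class |
| $L(\varepsilon,f),\ L(\varepsilon)$ | Optimal loss using $f$, and in the input space |
| $\eta_m(\rho)$ | Worst-case gap with $m$ features and slack $\rho$ |
| $\varepsilon_j,\ \lambda$ | Budget of level $j$, and the ratio $\varepsilon_j/\varepsilon_{j+1}>1$ |

## B Analysis without slack

**Upper bound.** Fix a budget $\varepsilon$ and an optimal vector $q$ for $L(\varepsilon)$. Choose $t>\varepsilon$ with the same conflict graph. Let $\phi(x)$ be the largest $q_a$ with $\|x-a\|\le t$, or zero if there is none. Then $\phi\ge q_a$ on $B(a,t)$ and $\phi\le1-q_b$ on $B(b,t)$.

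Averaging $\phi$ over balls of radius $t-\varepsilon$ gives a continuous function $\chi$ satisfying the same inequalities on the $\varepsilon$-balls. Thus $q$ is feasible for $\chi$, and $L(\varepsilon,\chi)=L(\varepsilon)$.

Put $\theta=(\log2)/(m+1)$. For $i=1,\dots,m$, let the $i$th feature be this $\chi$ for the largest $\varepsilon\in E$ with $L(\varepsilon)<i\theta$, or zero if there is none. If $\varepsilon\in E$ satisfies $(i-1)\theta\le L(\varepsilon)<i\theta$, monotonicity gives $L(\varepsilon,f)<i\theta$. If $L(\varepsilon)\ge m\theta$, we use $L(\varepsilon,f)\le\log2$. In both cases the gap is at most $\theta$.

**Lower bound.** Let $k=m+1$ and choose budgets $\sqrt{1-1/k}<t_1<\dots<t_{k+1}<1$. Place examples $a_j=e_j$ and $b_j=-e_j$ of mass 1 in $\mathbb R^k$. To each $v\in\{a_j,b_j\}$ attach three examples, each displaced along a new coordinate axis:

- $v_1$ has the opposite class to $v$, mass 2, and distance $2t_1$ from $v$.
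- $v_2$ has the same class as $v$, mass 3, and distance $2t_j$ from $v_1$.
- $v_3$ has the opposite class to $v$, mass 2, and distance $2t_{j+1}$ from $v$.

The total mass is $16k$, and we normalize at the end. At these budgets the only possible input space edges are the three listed pairs in each group and the pairs $a_ib_l$ with $i\ne l$. Indeed, $\|a_j-b_j\|=2$, and every other pair of opposite classes has squared distance at least $\min(8t_1^2,4t_1^2+2)>4$.

At budget $t_j$, the optimal values on $(v,v_1,v_2,v_3)$ for a group of index $i$, considered alone, are

$$(\tfrac13,\tfrac23,1,1)\text{ if }i>j,\qquad(\tfrac23,\tfrac13,\tfrac23,1)\text{ if }i=j,\qquad(\tfrac13,\tfrac25,\tfrac35,\tfrac23)\text{ if }i<j.$$

These values also satisfy the edges between groups. Hence $L(t_j)$ is the sum of the group optima.

For any extractor $f$, the Borsuk–Ulam theorem gives a point $z$ on the boundary of $[-1/k,1/k]^k$ with $f(z)=f(-z)$. We may assume $z_j=1/k$ for some $j$. Then $\|z-a_j\|^2=\|-z-b_j\|^2\le1-1/k$, so $a_j$ and $b_j$ collide at budget $t_j$.

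One of them must have $q\le1/2$. The loss of its group then exceeds the group optimum by at least

$$\big(\log2+2\log\tfrac52+3\log\tfrac53\big)-\big(4\log\tfrac32+2\log3\big)>0.23.$$

After normalization, the gap is at least $0.23/(16k)>1/(70k)$. □

## C Analysis of the feature extractors

The norm is arbitrary throughout this appendix, and $m$ is sufficiently large. Both constructions use the following setup, with parameters $\rho_0\in(1,\rho)$, $\alpha\in(0,1]$ and an integer $M\ge4$.

**Levels.** Put $\lambda=\rho/\rho_0$. Take $\varepsilon_j=\lambda^{1-j}\max E$ for $j=1,\dots,J$, with $\varepsilon_J\le\min E$. Every budget in $E$ lies in some interval $(\varepsilon_i/\lambda,\varepsilon_i]$. By monotonicity, it suffices to bound $L(\varepsilon_i,f)-L(\rho_0\varepsilon_i)$ for every $i$. Put $\zeta=\alpha\varepsilon_J/(2J)$.

**Step functions.** Take an optimal $q$ for $L(\rho_0\varepsilon_j)$ and set $q^j_v=(\lfloor(M-2)q_v\rfloor+1)/M$. This vector remains feasible, has entries in $[1/M,1-1/M]$, and has loss at most $L(\rho_0\varepsilon_j)+4/M$. Define

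$$\phi^j_t(x)=\max\big(\{1/M\}\cup\{q^j_a:\|x-a\|\le t\varepsilon_j\}\big).$$

Then

$$\phi^j_t(x)\le\phi^j_{t+s}(x')\ \text{ if }\|x-x'\|\le s\varepsilon_j,\qquad\phi^j_{2\rho_0}(b)\le1-q^j_b.\tag{1}$$

Proposition 5 below provides random functions with values in $M^{-1}\mathbb Z$ such that

$$\phi^j_{1+\alpha}\le h_j\le\phi^j_{1+2\alpha},\qquad\phi^j_{2+4\alpha}\le h^+_j\le\phi^j_{2+5\alpha}.$$

By (1),

$$h_j\ge q^j_a\ \text{ on }B(a,(1+\alpha)\varepsilon_j),\qquad h_j\le\phi^j_{2+3\alpha}(b)\ \text{ on }B(b,(1+\alpha)\varepsilon_j).\tag{2}$$

**Cuts.** Level $j$ *cuts* a ball if $h_j$ or $h_j^+$ is nonconstant on it. By Proposition 5, it cuts a given ball of radius $2\varepsilon_i$ with probability at most $K\lambda^{j-i}$, where $K=16(1+\log M)/\alpha$. Define

$$D_i(v)=\{i-j:\ j<i,\text{ level }j\text{ cuts }B(v,2\varepsilon_i)\},$$

$$\xi_d=\frac{\lambda^d}{2Kd^4},\qquad\Pi_i(v)=\prod_{d\in D_i(v)}(1+\xi_d).$$

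Given nonnegative weights $\pi_i(v)$ with $\sum_v\pi_i(v)\le1$, Proposition 6 below lets us fix all the random functions so that

$$\sum_v\pi_i(v)\Pi_i(v)\le4\quad\text{for every }i.\tag{3}$$

**Proposition 3.** *For every $\rho>1$, we have $\eta_m(\rho)\le\rho^{-m^2/4}e^{O(m\log m)}$.*

*Proof.* Take $\alpha=1/m$, $\rho_0=1+2\alpha$, $M=\lceil\rho^{m^2}\rceil$ and $\pi_i=p$. Then $K=O(m^3)$. Put $k=m-1$, and call $v$ *crowded* at level $i$ if

$$\sum_{d\in D_i(v)}\min(d,k)\ge k^2/4.$$

Any $k$ distinct positive integers give a sum of this form greater than $k^2/2$. This has two consequences. If $a$ and $b$ are not crowded, then $|D_i(a)\cup D_i(b)|\le k-1$. If $v$ is crowded, then at most $k$ elements of $D_i(v)$ suffice to reach $k^2/4$.

For large $m$, the function $\lambda^d/d^4$ is increasing on $d\ge k$, so $\xi_d\ge\lambda^{\min(d,k)}/(2Kk^4)$ for all $d$. By (3), the crowded examples have total mass at most

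$$\kappa=4(2Kk^4)^k\lambda^{-k^2/4}=\rho^{-m^2/4}e^{O(m\log m)}.$$

Let $\chi_j(x)$ be the average of $h_j$ over $B(x,\zeta)$. We take $f=\sum_j\chi_jA_j$, with columns $A_j\in\mathbb R^m$ chosen as follows.

Let $Z_i$ be the set of $z\in[-1,1]^i$ such that $z_i\ge1/M$ and all but at most $k-1$ of the other coordinates lie in $M^{-1}\mathbb Z$. This set is compact and omits the origin. It lies in finitely many linear subspaces of dimension at most $k+1=m$. Almost every linear map to $\mathbb R^m$ is injective on each of them. Thus, for almost every choice of columns,

$$c_i=\min_{z\in Z_i}\Big\|\sum_{j\le i}z_jA_j\Big\|>0.$$

Draw $A_1$ uniformly from the unit ball, and then each $A_j$ uniformly from the ball of radius $2^{-j}\min_{i<j}c_i$. Inductively the joint law has a density. So almost surely every $c_i$ is positive and $\sum_{j>i}\|A_j\|<c_i$.

Suppose that $a$ and $b$ are not crowded at level $i$ and that $q^i_a+q^i_b>1$. Take $x\in B(a,\varepsilon_i)$ and $x'\in B(b,\varepsilon_i)$. By (1) and (2), $\chi_i(x)-\chi_i(x')\ge1/M$. If $j<i$ and $i-j\notin D_i(a)\cup D_i(b)$, then $\chi_j(x)$ and $\chi_j(x')$ lie in $M^{-1}\mathbb Z$. Hence $(\chi_j(x)-\chi_j(x'))_{j\le i}\in Z_i$, which gives $f(x)\ne f(x')$.

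Replacing $q^i_v$ by $1/M$ on crowded examples therefore gives a feasible vector for $L(\varepsilon_i,f)$. Its loss is at most $L(\rho_0\varepsilon_i)+4/M+\kappa\log M$. □

**Proposition 4.** *For every $\rho>3/2$, we have $\eta_m(\rho)\le e^{-\Omega(m^3)}$.*

*Proof.* Fix $\alpha$ with $\rho_0=3/2+3\alpha<\rho$. Take $M=\lceil e^{m^3}\rceil$ and $k=\lfloor(m-1)/2\rfloor$, so that $K=O(m^3)$. Fix an integer $d_0$ with $\lambda^{d_0}\ge2/\alpha$, and put $C=2\max_{d\ge1}d^6\lambda^{-d/2}$. Choose an integer $\beta_0=O(\log m)$ with $\beta_0\ge d_0$ such that

$$\lambda^{\beta^2/8}\ge32k^2(CK)^\beta\quad\text{for all }\beta\ge\beta_0.\tag{4}$$

Put $\mu_\beta=\lambda^{-\max(\beta-\beta_0,0)^3/(24d_0)}$. This sequence is nonincreasing, and $\mu_{\beta-d_0}\le\lambda^{\beta^2/8}\mu_\beta$ for $\beta\ge d_0$.

**The saving from slack.** Let $u(h)=-\log(1-h)$, the loss of a class 1 example when class 0 receives probability $h$. Define

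$$\underline u_j(b)=u(\phi^j_{2+3\alpha}(b)),\qquad\overline u_j(b)=u(\phi^j_{3+6\alpha}(b)),\qquad G_j=\sum_bp_b\big(\overline u_j(b)-\underline u_j(b)\big).$$

By (1), $\overline u_j(b)\le\log(1/q^j_b)$ and

$$u(h_j^+)\le\overline u_j(b)\ \text{ on }B(b,(1+\alpha)\varepsilon_j),\qquad u(h_j^+)\ge\underline u_j(b)\ \text{ on }B(b,\alpha\varepsilon_j).\tag{5}$$

**Rounded classifiers.** For each level $j$ we define functions $u_{j,\beta}$ and, for $\beta<k$, sets $W_{j,\beta}$ of class 1 examples of mass at most $\mu_\beta$.

- For $0\le\beta<\beta_0$, let $u_{j,\beta}=u(h_j)$, and let $W_{j,\beta}$ contain all class 1 examples.
- For $\beta_0\le\beta<k$, take a grid in $\mathbb R$ of spacing $G_j/\mu_\beta$. Let $u_{j,\beta}$ be $u(h_j^+)$ rounded up to the grid and capped at $\log M$. Let $W_{j,\beta}$ contain those $b$ for which $[\underline u_j(b),\overline u_j(b))$ contains a grid point. Under a uniform shift of the grid, its expected mass is at most $\mu_\beta$. Fix a shift achieving this bound. If $G_j=0$, do no rounding and take $W_{j,\beta}$ empty.
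- For $\beta\ge k$, let $u_{j,\beta}$ be the constant $\log M$.

In all cases $u(h_j)\le u_{j,\beta}\le\log M$. By (5), for $\beta<k$,

$$u_{j,\beta}\text{ is nonconstant on }B(b,\alpha\varepsilon_j)\ \Longrightarrow\ b\in W_{j,\beta}.\tag{6}$$

The sets $W_{j,\beta}$ do not depend on the random functions. We may therefore apply (3) with the following weights on class 1:

$$\pi_i(b)=\frac{p_b(\overline u_i(b)-\underline u_i(b))}{2G_i}+\sum_{j<i}\sum_{\beta<k}\frac{p_b\mathbf 1[b\in W_{j,\beta}]}{4k(i-j)^2\mu_\beta}.$$

The first term is omitted if $G_i=0$. The total weight is at most $\frac12+\frac14\sum_dd^{-2}<1$.

**Limiting the overlap of jumps.** Set $\nu_0=0$ and define recursively

$$\beta_j(x)=\max_{B(x,\zeta)}\nu_{j-1},\qquad\psi_j(x)=u_{j,\beta_j(x)}(x),\qquad\nu_j=\nu_{j-1}+\mathbf 1_{T_j},$$

where $T_j$ is the closed set of points at which $\psi_j$ is not locally constant.

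We claim that if $\nu_j(x)\ge\beta$, then there are levels $j_0<\dots<j_{\beta-1}\le j$ such that each $u_{j_l,l}$ is nonconstant on $B(x,2j\zeta)$. The proof is by induction on $j$, the case $j=0$ being vacuous.

If some $x'\in B(x,2\zeta)$ has $\nu_{j-1}(x')\ge\beta$, use the levels for $x'$. Otherwise $\nu_{j-1}(x)=\beta-1$ and $x\in T_j$, and $\beta_j$ equals $\beta-1$ throughout $B(x,\zeta)$. Then $u_{j,\beta-1}$ is nonconstant on that ball, and we append $j$ to the levels for $x$. This proves the claim. Since $u_{j,k}$ is constant, it follows that $\nu_J\le k$ everywhere.

**The extractor.** Fix a compact set containing every ball $B(v,\varepsilon_1)$. No point lies in $k+1$ of the closed sets $T_j$. So there is a radius $\zeta'\in(0,\zeta]$ such that each $\zeta'$-ball centered in the compact set meets at most $k$ of them.

Let $\chi_j$ be the average of $\psi_j$ over $\zeta'$-balls. On the compact set, all but at most $k$ coordinates of $\chi=(\chi_1,\dots,\chi_J)$ lie in a fixed finite set. The differences $\chi(x)-\chi(x')$ thus lie in finitely many linear subspaces of dimension at most $2k+1\le m$. Take $f=A\chi$, where $A$ is an $m\times J$ Gaussian matrix. Almost surely, $f(x)=f(x')$ implies $\chi(x)=\chi(x')$ on the compact set.

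Fix a level $i$. By (2), we have $\chi_i\ge u(q^i_a)$ on $B(a,\varepsilon_i)$. Hence a feasible vector for $L(\varepsilon_i,f)$ is given by

$$q_a=q^i_a,\qquad\log(1/q_b)=\max_{B(b,\varepsilon_i+\zeta)}\psi_i.$$

**The loss.** Let $\beta^*(b)\le k$ be the maximum of $\beta_i$ on $B(b,\varepsilon_i+\zeta)$. By (2) and (5),

$$\log\frac1{q_b}\le\begin{cases}\underline u_i(b)&\text{if }\beta^*(b)<\beta_0,\\ \overline u_i(b)+G_i/\mu_{\beta^*(b)}&\text{if }\beta_0\le\beta^*(b)<k,\\ \log M&\text{if }\beta^*(b)=k.\end{cases}\tag{7}$$

Suppose $\beta^*(b)\ge\beta\ge\beta_0$. The claim gives levels $j_0<\dots<j_{\beta-1}<i$ with each $u_{j_l,l}$ nonconstant on $B(b,2\varepsilon_i)$. All of them cut this ball. For $j=j_{\beta-d_0}$ we have $i-j\ge d_0$, so $2\varepsilon_i\le\alpha\varepsilon_j$, and (6) gives $b\in W_{j,\beta-d_0}$. Since $\xi_d\ge d^2\lambda^{d/2}/(CK)$, inequality (4) gives

$$\Pi_i(b)\ge(i-j)^2\lambda^{\beta^2/4}(CK)^{-\beta}\ge32k^2(i-j)^2\lambda^{\beta^2/8}.$$

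Insert this into (3), using each of the two parts of $\pi_i$ in turn. We obtain

$$\sum_{\beta^*(b)\ge\beta_0}p_b\big(\overline u_i(b)-\underline u_i(b)\big)\le\frac{G_i}4,\qquad\sum_{\beta^*(b)\ge\beta}p_b\le\frac{\mu_\beta}{2k}\quad(\beta_0\le\beta\le k).$$

Summing (7) now yields

$$\sum_bp_b\log\frac1{q_b}\le\sum_bp_b\overline u_i(b)-\frac{3G_i}4+\frac{G_i}2+\mu_k\log M\le\sum_bp_b\log\frac1{q^i_b}+\mu_k\log M.$$

Therefore $L(\varepsilon_i,f)-L(\rho_0\varepsilon_i)\le4/M+\mu_k\log M=e^{-\Omega(m^3)}$. □

**Proposition 5** (Random step functions, after Calinescu et al.)**.** *For $0\le s<t$, there is a random measurable function $h$ with values in $M^{-1}\mathbb Z$ and $\phi^j_s\le h\le\phi^j_t$ that is nonconstant on any given ball of radius $r$ with probability at most $4r(1+\log M)/((t-s)\varepsilon_j)$.*

*Proof.* Order the values of $\phi=\phi^j_{(s+t)/2}$ uniformly at random. Independently, choose $R$ uniformly in $(0,(t-s)\varepsilon_j/2)$. Let $h(x)$ be the first value in the order that $\phi$ takes on the open $R$-ball about $x$. The bounds on $h$ follow from (1).

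Number the nonempty level sets of $\phi$ by their distances $d_1\le d_2\le\cdots$ from the center of the given ball. Among those with $d_l<R+r$, let $l$ come first in the random order. If $d_l<R-r$, then $h$ is constant on the ball. Otherwise $|d_l-R|\le r$ and $l$ precedes $1,\dots,l-1$. For a fixed $l$, this has probability at most $4r/((t-s)\varepsilon_jl)$. Sum over $l\le M$. □

**Proposition 6.** *For any weights $\pi_i$ as above, the random functions have outcomes satisfying (3).*

*Proof.* Fix the functions one level at a time. For $j<i$, let $\Psi_{i,j}$ be the left side of (3) with only the factors from levels $1,\dots,j$ included. Then $\Psi_{i,0}\le1$.

Write $d=i-j$. Given the earlier choices, the nonnegative increment $\Psi_{i,j}-\Psi_{i,j-1}$ has expectation at most $K\lambda^{-d}\xi_d\Psi_{i,j-1}=\Psi_{i,j-1}/(2d^4)$. By Markov's inequality, it exceeds $\Psi_{i,j-1}/d^2$ with probability at most $1/(2d^2)$.

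These probabilities sum to less than one over $i>j$. So some outcome at level $j$ gives $\Psi_{i,j}\le(1+d^{-2})\Psi_{i,j-1}$ for all $i>j$. Finally, $\prod_{d\ge1}(1+d^{-2})=\sinh(\pi)/\pi<4$. □

## D Analysis of the hard distributions

Let $k=m+2$, and let $\lambda>1$ be chosen below. For $j=1,\dots,k$, put $\varepsilon_j=\lambda^{-j}$ and $R_j=3\rho\varepsilon_j$. Let $\delta=\varepsilon_k/(5k)$ and

$$X=\Big\{x\in\prod_{j=1}^k[0,R_j]\ :\ \sum_{j:\,x_j>0}(k-j)\le k^2/4\Big\}.$$

We identify $\mathbb R^k$ with the span of the first $k$ coordinates of the input space.

Divide each $[0,R_j]$ into $\lceil R_jk/\delta\rceil$ equal parts. A *site of level $j$* is a pair $(g,j)$, where $g\in X$ is a grid point with $g_j\in\{0,R_j\}$. Its class is 0 if $g_j=R_j$ and 1 otherwise. Side $j$ has at most $17\rho k^2\lambda^{k-j}$ grid points. Summing over the possible supports of $g$, the number $S$ of sites satisfies

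$$S\le k2^k(17\rho k^2)^k\lambda^{k^2/4}=\lambda^{k^2/4}e^{O(k\log k)}.\tag{8}$$

A *core* for $(g,j)$ is an example of the site's class, with first $k$ coordinates $g$, whose $\varepsilon_j$-ball contains all points of $\mathbb R^k$ within $\ell_1$ distance $\delta$ of $g$. For instance, we can displace $g$ by $\varepsilon_j-\delta$ along a new coordinate axis. We call this the *standard core*.

Each distribution below has one core per site. Cores of level $j$ and opposite classes are at least $R_j>2\rho\varepsilon_j$ apart. Nevertheless, Proposition 8 below shows that under every extractor, two such cores collide at budget $\varepsilon_j$ for some $j$.

**Proposition 7.** *The following lower bounds hold.*

1. *For $1<\rho\le3/2$, $\eta_m(\rho)\ge e^{-O(m^2)}$.*
2. *For $1<\rho<\sqrt5/2$, $\eta_m(\rho)\ge\rho^{-m^2/4}e^{-O(m\log m)}$. In the $\ell_1$ norm this holds for $1<\rho<3/2$.*
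3. *For every $\rho>1$, $\eta_m(\rho)\ge e^{-O(m^3)}$.*

*Proof.* The first two parts use a common scheme that makes the input space curve flat on each interval $[\varepsilon_j,\rho\varepsilon_j]$.

**The partner scheme.** Give every core mass 1, and run steps $j=k,k-1,\dots,1$. In step $j$, each existing example receives a new *partner* of the opposite class, within distance $2\varepsilon_j$ and with the same first $k$ coordinates.

Some existing examples are *favored* in step $j$, including all cores of level $j$. The partner of a favored example has half its mass, and the partner of any other example has twice its mass. Call the heavier member of each pair *heavy* in step $j$. We will arrange that, for every $j$:

- **(a)** Heavy examples of step $j$ from opposite classes are more than $2\rho\varepsilon_j$ apart.
- **(b)** An example created after step $j$ is more than $2\rho\varepsilon_j$ from every example of the other class.

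Assign $q=2/3$ and $q=1/3$ to the heavier and lighter members of each pair of step $j$, and $q=1$ to all later examples. By (a) and (b), this is feasible for $L(\rho\varepsilon_j)$. It is also optimal for each pair considered as a single edge.

Under any extractor, each of these pairs collides at budget $\varepsilon_j$. If two cores of level $j$ collide as well, one of them has $q\le1/2$. The loss of its pair then exceeds the pair's optimum by at least

$$\tfrac32\log2-\log\tfrac32-\tfrac12\log3>0.08.$$

The total mass is at most $3^kS$. Normalizing and applying Proposition 8 gives

$$\eta_m(\rho)\ge0.08/(3^kS).\tag{9}$$

**Part 1.** Since $\eta_m(\rho)$ is nonincreasing in $\rho$, we may take $\rho=3/2$. Set $\lambda=4$ and use coordinates $(x,x')\in\mathbb R^k\times\mathbb R^k$. Create the cores of level $j$ at the start of step $j$, and favor only them.

Let $\sigma$ be $+1$ for class 0 and $-1$ for class 1. An example of sign $\sigma$ created in step $j$ has $x'_i=-\sigma\delta$ for $i<j$, and

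$$\sigma x'_j=\begin{cases}\varepsilon_j-\delta/4&\text{if it is a core},\\ \varepsilon_j&\text{if it is the partner of a favored example},\\ 2\varepsilon_j+\delta/2&\text{if it is any other partner}.\end{cases}$$

For $i>j$, a core has $x'_i=0$, and a partner copies $x'_i$ from the example it is paired with.

Since $\varepsilon_j\ge5k\delta$, the squared distance within a pair is at most $(2\varepsilon_j-\delta/4)^2+4k\delta^2\le4\varepsilon_j^2$. Likewise, $(\varepsilon_j-\delta/4)^2+k\delta^2\le\varepsilon_j^2$, so each core's ball contains the required points.

For (a), two cores are at least $R_j$ apart. Any other two heavy examples of opposite classes differ in $x'_j$ by at least $3\varepsilon_j+\delta/4$.

For (b), let $i<j$ be the later of the steps in which the two examples were created. They differ in $x'_i$ by at least $\varepsilon_i-2\delta>3\varepsilon_j$. Now (8) and (9) prove Part 1.

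**Part 2.** Set $\lambda=\rho(1+1/k)$. Create all cores, as standard cores, before the first step. In step $j$, displace each partner from its example by $2\varepsilon_j$ along a new axis of its own.

The *family* of a core consists of the core and, recursively, all partners created for members of the family. In step $j$, favor an example if it belongs to the family of a level $j$ core and has that core's class.

For (b), the later of the two examples was created in a step $i<j$. Along its own axis they differ by $2\varepsilon_i>2\rho\varepsilon_j$.

For (a), there are three cases for heavy examples of opposite classes.

- Two favored examples differ by $R_j$ in coordinate $j$.
- Two new partners differ by $2\varepsilon_j$ along each of two axes.
- Suppose one is a favored example $v$ and the other is the partner of an unfavored example $v'$. Then $v'$ has the class of $v$, so it lies outside the family of $v$. The two heavy examples differ by $\varepsilon_j-\delta$ along the axis of that family's core, and by $2\varepsilon_j$ along the partner's axis.

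In the last two cases the distance is at least $\sqrt5\,\varepsilon_j-\delta$ in $\ell_2$, and at least $3\varepsilon_j-\delta$ in $\ell_1$. For large $k$ this exceeds $2\rho\varepsilon_j$ in the stated ranges. Since $\lambda^{k^2/4}=\rho^{m^2/4}e^{O(m)}$, inequalities (8) and (9) prove Part 2.

**Part 3.** Set $\lambda=4\rho$ and use only the standard cores. Put $Q=(kS)^2$, and give each core of level $j$ probability $w_j$ proportional to $Q^{-j}$. Then $w_j\ge Q^{-k}/S=e^{-O(k^3)}$ by (8).

At budget $\rho\varepsilon_j$ there are no edges among the cores of levels at most $j$. Indeed, two such cores of opposite classes either both have level $j$, or are at least $\varepsilon_{j-1}-\delta>2\rho\varepsilon_j$ apart.

Assign $q=1-w_j/4$ to these cores and $q=w_j/4$ to the rest. This is feasible, and the rest have total mass at most $Sw_j/Q$. For large $k$ it follows that

$$L(\rho\varepsilon_j)\le\frac{w_j}2+\frac{Sw_j}Q\log(4SQ^k)\le w_j.$$

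At the level supplied by Proposition 8, two cores of mass $w_j$ collide, so $L(\varepsilon_j,f)\ge2w_j\log2$. The gap is at least $w_j/3\ge e^{-O(m^3)}$. □

**Proposition 8.** *If every site has a core, then for every extractor with $m$ outputs there is a level $j$ at which two cores of level $j$ and opposite classes collide at budget $\varepsilon_j$.*

*Proof.* The boundary of $\prod_j[-R_j,R_j]$ is a centrally symmetric sphere of dimension $m+1$. For $z$ on it, let $z^+$ and $z^-$ be the coordinatewise positive and negative parts. The map

$$z\mapsto\big(f(z^+)-f(z^-),\ \operatorname{dist}(z^+,X)-\operatorname{dist}(z^-,X)\big)\in\mathbb R^{m+1}$$

is continuous and odd. By the Borsuk–Ulam theorem it vanishes at some $z$.

The supports of $z^+$ and $z^-$ are disjoint, and $\sum_j(k-j)\le k^2/2$. So one of the two points lies in $X$. Their distances to the closed set $X$ are equal, so both do.

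After changing the sign of $z$ if necessary, we have $z^+_j=R_j$ and $z^-_j=0$ for some $j$. Round both points down to the grid. This keeps them in $X$, preserves their $j$th coordinates, and moves each by at most $\delta$ in $\ell_1$. We obtain two sites of level $j$ and opposite classes. The $\varepsilon_j$-balls of their cores contain $z^+$ and $z^-$ respectively, and $f(z^+)=f(z^-)$. □
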